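# A Finite Form of the Strict Graphical Derivative of Stationary Solutions under MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the stationary solution map of a canonically perturbed $C^2$ program or variational condition with inequality constraints in $n$ variables, and let MFCQ hold at the reference point. Klatte and Kummer described the strict graphical derivative $TX$ by sequences of points and of possibly unbounded multipliers, and asked for a finite singularity condition under quadratic constraints. We describe $TX$, in all directions, by finite systems of equations and sign conditions in three situations: $X$ is non-singular, the constraints are polynomial, or they are $C^\infty$ and satisfy a Łojasiewicz-type inequality. This inequality can be achieved by perturbations of arbitrarily high order. For quadratic constraints whose Hessians span a space of fixed dimension $q\ge1$, systems of length $O(n^{q-1})$ suffice, whatever the number of constraints, and this order is sharp. Finally, every closed symmetric semialgebraic cone is a linear section of the cone of singular directions for the projection onto some intersection of ellipsoids.

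**Key words.** Stationary solutions, strict graphical derivative, strong Lipschitz stability, non-unique multipliers, quadratic constraints, curve selection.

**AMS classification.** 90C31, 49J52, 49J40, 14P10.

## 1 Introduction

We consider the Karush-Kuhn-Tucker system

$$h(x)+Dg(x)^{\mathsf T}y=a,\qquad 0\le y\perp b-g(x)\ge0 \tag{1}$$

with parameter $p=(a,b)\in\mathbb R^n\times\mathbb R^m$, where $h\in C^1(\mathbb R^n,\mathbb R^n)$ and $g\in C^2(\mathbb R^n,\mathbb R^m)$. For $h=Df$, it belongs to the program $\min\{f(x)-\langle a,x\rangle\mid g(x)\le b\}$. For general $h$, it is a variational condition. Let $X(p)$ be the set of all $x$ which solve (1) with some $y$.

**General Assumption.** The point $x^0=0$ belongs to $X(0)$ and satisfies the Mangasarian-Fromovitz Constraint Qualification (MFCQ). Inactive constraints have been removed, so $g(0)=0$.

The multipliers at $(0,x^0)$ form a polytope $Y^0$, and the multipliers at nearby solutions are uniformly bounded. We put

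$$G(x)=Dg(x)^{\mathsf T},\quad A=Dg(0),\quad H(y)=\sum_i y_iD^2g_i(0),\quad Q(y)=Dh(0)+H(y).$$

Our object is the strict graphical derivative $TX$ of $X$ at $(0,x^0)$. The map $X$ is called *singular* if $TX(0)\neq\{0\}$. Non-singularity says that all solutions near $(0,x^0)$ obey a Lipschitz estimate in $p$.

The main theorem of Klatte and Kummer [10, Thm. 3.1] reads as follows. Let $b\in\operatorname{Im}A$ and $\beta=Au-b$. Then $u\in TX(a,b)$ if and only if there are $y\in Y^0$ and sequences $x^k\to0$, $\alpha^k\in\mathbb R^m$ with

$$y_i\beta_i=0,\quad \alpha_i^k\beta_i\ge0\quad(\forall i),\qquad Q(y)u+G(x^k)\alpha^k\to a. \tag{2}$$

For other $b$, they give a sequential description with two multipliers [10, Cor. 3.3]. They eliminate the sequences from the singularity condition if one constraint is quadratic and all others are linear [10, Thm. 5.1], and they leave general quadratic constraints as an open question.

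Our purpose is to eliminate the sequences from the whole derivative, with no range condition on $b$. Theorem 3.1 does this for all non-singular problems, for all polynomial constraints, and for smooth constraints of finite type. In particular, it answers the question on quadratic constraints. Some hypothesis is indispensable, as Example 3.6 shows.

Later work on (1) has mainly concerned stability rather than the computation of $TX$. Sufficient conditions under linear or constant rank constraints are given in [14, 15], following [18]. Full stability of minimizers is studied in [3], and the equivalence of the Aubin property and strong regularity over cone reducible sets in [16]. Closest in spirit is [7], where the coderivative of the normal cone map to a fixed inequality system is computed under 2-regularity conditions.

For polynomial $g$, the graph of $TX$ is semialgebraic by quantifier elimination, and the general bounds for curve selection [2] are exponential in the number of variables, here of order $n+m$. Our bounds do not depend on $m$. For quadratic constraints with $q$ independent Hessians, we determine their exact order $n^{q-1}$.

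Section 2 introduces the finite systems, which we call chains. Section 3 contains the main theorem. In Section 4 we prove sharpness and show how complicated $TX(0)$ can be for convex quadratic constraints.

## 2 The Strict Graphical Derivative and Chains

**Definition 2.1** We write $u\in TX(c)$ if there are $t_k\downarrow0$, $(p^k,x^k)\to(0,0)$ and $(c^k,u^k)\to(c,u)$ such that $x^k\in X(p^k)$ and $x^k+t_ku^k\in X(p^k+t_kc^k)$. ◇

For $\beta\in\mathbb R^m$, let $K_\beta=\{\alpha\mid\alpha_i\beta_i\ge0\ \forall i\}$. A pair $(y^0,y^1)\in Y^0\times Y^0$ is called *compatible with $\beta$* if

$$y_i^0\beta_i\le0\le y_i^1\beta_i\quad\forall i.$$

Then $\delta=y^1-y^0$ satisfies $\delta\in K_\beta$ and $A^{\mathsf T}\delta=0$. Let $L(\beta,\delta)$ be the set of all limits

$$v=\lim t_k^{-1}G(x^k)\gamma^k,\qquad t_k\downarrow0,\quad x^k\to0,\quad K_\beta\ni\gamma^k\to\delta. \tag{3}$$

The next lemma is [10, Cor. 3.3] in different notation. We include a short proof.

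**Lemma 2.2** *Let $\beta=Au-b$. Then $u\in TX(a,b)$ if and only if*

$$a-Q(y^1)u\in L(\beta,y^1-y^0)$$

*for some pair $(y^0,y^1)$ compatible with $\beta$.* ◇

**Proof.** Suppose $x^k\to0$, $\tilde x^k=x^k+t_ku+o(t_k)$, $\tilde y^k\to y^1$ and $\gamma^k=\tilde y^k-y^k$. Continuous differentiability of $h$ and $G$ gives

$$[h(\tilde x^k)+G(\tilde x^k)\tilde y^k]-[h(x^k)+G(x^k)y^k]=t_kQ(y^1)u+G(x^k)\gamma^k+o(t_k). \tag{4}$$

($\Rightarrow$) Take multipliers $y^k,\tilde y^k$ and slack vectors $s^k,\tilde s^k\ge0$ for the two solutions in Definition 2.1. By MFCQ, we may assume $y^k\to y^0$ and $\tilde y^k\to y^1$ with limits in $Y^0$. We have $s^k-\tilde s^k=t_k\beta+o(t_k)$. So, for large $k$, $\beta_i>0$ forces $y_i^k=0$, and $\beta_i<0$ forces $\tilde y_i^k=0$. Hence the pair is compatible and $\gamma^k\in K_\beta$. Now apply (4).

($\Leftarrow$) Take the sequences in (3) and put $\tilde x^k=x^k+t_ku$. With componentwise minima and positive parts, define

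$$y^k=\min\{y^0,y^1\}+(-\gamma^k)^+,\qquad s^k=t_k\beta^+,$$

$$\tilde y^k=\min\{y^0,y^1\}+(\gamma^k)^+,\qquad \tilde s^k=t_k(-\beta)^+.$$

Then $y^k\perp s^k$, $\tilde y^k\perp\tilde s^k$, $y^k\to y^0$ and $\tilde y^k\to y^1$. So $x^k$ and $\tilde x^k$ solve (1) with these multipliers and slacks, for parameters tending to zero. By (4) and $Au-\beta=b$, the two parameters differ by $t_k(a,b)+o(t_k)$. □

For any sequence $\alpha^k$ there are $t_k\downarrow0$ with $t_k\alpha^k\to0$. Therefore

$$L(\beta,\delta)\subset L(\beta,0)=\{\lim G(x^k)\alpha^k\mid x^k\to0,\ \alpha^k\in K_\beta\}. \tag{5}$$

If $b\in\operatorname{Im}A$, then $\langle y^1-y^0,\beta\rangle=0$, and compatibility yields $y_i^0\beta_i=y_i^1\beta_i=0$. By (5), the pair may then be replaced by $(y^1,y^1)$. This is (2).

**Definition 2.3** Let $\beta=Au-b$. The triple $(a,b,u)$ *admits a chain of length $N\ge1$* if there are a pair $(y^0,y^1)$ compatible with $\beta$ and polynomials

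$$x(\tau)=\sum_{j=1}^N\tau^jx^{(j)},\qquad \gamma(\tau)=\sum_{j=0}^N\tau^j\gamma^{(j)},\qquad\gamma^{(0)}=y^1-y^0,$$

such that $\gamma(\tau)\in K_\beta$ for small $\tau>0$ and

$$G(x(\tau))\gamma(\tau)=\tau^N\big(a-Q(y^1)u\big)+o(\tau^N). \tag{6}$$

◇

**Comments.**

1. The inclusion $\gamma(\tau)\in K_\beta$ is a finite sign condition. If $\beta_i\neq0$, the first nonzero number among $\gamma_i^{(0)},\dots,\gamma_i^{(N)}$, if there is one, must have the sign of $\beta_i$.

2. For smooth $g$, (6) consists of $N$ polynomial vector equations in the coefficients. For quadratic $g$, they are

$$A^{\mathsf T}\gamma^{(j)}+\sum_{i=1}^jH(\gamma^{(j-i)})x^{(i)}=\begin{cases}0,&1\le j<N,\\ a-Q(y^1)u,&j=N.\end{cases} \tag{7}$$

3. It suffices to find analytic arcs $x(\tau),\gamma(\tau)$ with these properties. Truncation after degree $N$ preserves both (6) and the sign condition.

## 3 Characterizations by Finite Systems

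### 3.1 The main theorem

For $\mu\ge1$ put

$$\nu(0,\mu)=2,\qquad \nu(r,\mu)=2+9\mu(3r\mu)^{r-1}\quad(r\ge1).$$

Let $\sigma(x,\gamma)$ be the smallest of the $n$ singular values of the $n\times(n+m)$ matrix

$$\Big[\ \sum_i\gamma_iD^2g_i(x),\ \ G(x)\operatorname{diag}\gamma\ \Big].$$

We say that $g\in C^\infty$ is of *finite type* $\kappa\in\{1,2,\dots\}$ if, for some $c>0$,

$$\|G(x)\gamma\|+\sigma(x,\gamma)\ge c\|x\|^\kappa\qquad\text{for all $x$ near $0$ and }\|\gamma\|=1. \tag{8}$$

This condition is modelled on Kuo's criterion for the sufficiency of jets [11].

**Theorem 3.1** *If $(a,b,u)$ admits a chain, then $u\in TX(a,b)$. The following statements hold for all $(a,b,u)$.*

*(i) If $X$ is non-singular, then chains of length one suffice. More precisely, with $\beta=Au-b$,*

$$u\in TX(a,b)\iff a\in Q(y^1)u+A^{\mathsf T}K_\beta\ \text{ for some pair $(y^0,y^1)$ compatible with }\beta. \tag{9}$$

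*(ii) Let all $g_i$ have degree at most two, and let their Hessians span a space of dimension $q\ge1$. Then $u\in TX(a,b)$ if and only if $(a,b,u)$ admits a chain of length at most $\nu(q-1,n+1)$.*

*(iii) If $g$ is polynomial of degree at most $d$, the same holds with the bound $\nu(n,nd)$. If $g$ is real analytic, it holds with some finite length, which may depend on $(a,b,u)$.*

*(iv) If $g\in C^\infty$ is of finite type $\kappa$, then $TX$ does not change when $g$ is replaced by its Taylor polynomial of degree $2\kappa+2$. So $TX$ is given by (iii), applied to that polynomial.*

*If $b\in\operatorname{Im}A$, one may take $y^0=y^1$ throughout.* ◇

The main work concerns (ii) and (iii). We regard (3) as a linear system that depends on few nonlinear parameters. Then we eliminate the linear unknowns and select a curve of low degree in the parameter space alone.

### 3.2 Deriving the bounds on the length

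All arcs are real analytic at $\tau=0$ and are considered for small $\tau>0$. The symbol $\operatorname{ord}$ denotes the order at $\tau=0$, with $\operatorname{ord}0=\infty$. We use three classical facts.

**(A)** Each point in the closure of a semialgebraic or semianalytic set is the initial point of an arc which lies in that set for $\tau>0$ ([4, Prop. 8.1.13], [13]).

**(B)** Let $V\subset\mathbb C^r$ be defined by polynomials of degree at most $e$. Then its irreducible components $Z$ satisfy $\sum_Z e^{\dim Z}\deg Z\le e^r$. Indeed, by Bézout's theorem this sum does not grow when one more equation is imposed.

**(C)** Every sequence of irreducible curves of degree at most $\Delta$ in $\mathbb C^r$ has a subsequence whose cluster points all lie on finitely many irreducible curves of degree at most $\Delta$. This is the compactness of Chow varieties [6, Ch. 4].

The next proof uses the critical point method with perturbations, cf. [1]. The idea of bounding an order of approximation by the degree of a curve comes from the theory of border rank [12].

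**Lemma 3.2** *Let $r,e\ge1$, and let $S\subset[-1,1]^r$ be defined by finitely many inequalities $f_j\ge0$. Let $f_j,P,R$ be polynomials of degree at most $e$, with $P\ge0$ on $S$ and*

$$\inf\{P(\theta)/R(\theta)\mid\theta\in S,\ R(\theta)>0\}=0.$$

*Then there is an arc $\theta(\tau)\in S$, possibly constant, along which $R>0$ and $P/R\to0$, and such that*

$$\operatorname{ord}F(\theta(\tau))\le(re)^{r-1}\deg F$$

*for every polynomial $F$ which does not vanish identically on the arc.* ◇

**Proof.** Include the inequalities of the cube among the $f_j$, and put $\Delta=(re)^{r-1}$. For an index set $J$, let $V_J\subset\mathbb C^r$ be the set where $f_j=0$ for $j\in J$ and the $|J|+2$ gradients $Df_j$ $(j\in J)$, $DP$, $DR$ are linearly dependent. It is defined by equations of degree at most $re$.

At a fixed point $\theta$, the values and gradients of polynomials of degree at most $e$ can be prescribed freely. So the condition $\theta\in V_J$ has codimension

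$$|J|+\max\{0,r-|J|-1\}\ge r-1$$

in the space of tuples $(f,P,R)$. By the theorem on the dimension of fibres, all $V_J$ have dimension at most one for tuples outside a proper algebraic subset. For such generic tuples, (B) shows that $\bigcup_JV_J$ lies on a bounded number of irreducible curves of degree at most $\Delta$. Here isolated points are placed on lines.

Choose generic real tuples $(f^k,P^k,R^k)\to(f,P,R)$ with

$$f_j^k\ge f_j,\qquad P^k\le P,\qquad R^k\ge R\qquad\text{on }[-2,2]^r.$$

By (C), after passing to a subsequence, all cluster points of the corresponding sets $\bigcup_JV_J^k$ lie in a finite union $V$ of irreducible curves of degree at most $\Delta$.

Fix $\varepsilon>0$ and choose $\bar\theta\in S$ with $R(\bar\theta)>0$ and $P(\bar\theta)\le\varepsilon R(\bar\theta)$. Let $\theta^k$ maximize $R^k$ on

$$\{\theta\in[-2,2]^r\mid f_j^k(\theta)\ge0\ \forall j,\ \ P^k(\theta)\le\varepsilon R^k(\theta)\}.$$

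This set contains $\bar\theta$. For large $k$ it lies in the interior of $[-2,2]^r$, so the Fritz John condition gives $\theta^k\in\bigcup_JV_J^k$. Any cluster point of $\theta^k$ belongs to $S\cap V$ and satisfies $R\ge R(\bar\theta)>0$ and $P\le\varepsilon R$.

Since $V$ does not depend on $\varepsilon$, the infimum in the lemma remains zero on $S\cap\Gamma$ for one of the curves $\Gamma$ of $V$. Apply (A) to

$$\{(\theta,\varepsilon)\mid\theta\in S\cap\Gamma,\ R(\theta)>0,\ P(\theta)\le\varepsilon R(\theta),\ \varepsilon>0\}$$

at a point $(\theta^*,0)$ of its closure. If the resulting arc $\theta(\tau)$ is constant, we are done. Otherwise reparametrize it so that one coordinate is $\theta_i^*\pm\tau^l$ and the exponents occurring in $\theta(\tau)$ have greatest common divisor one. It is then a primitive parametrization of a branch of $\Gamma$. So $\operatorname{ord}F(\theta(\tau))$ is the intersection number of this branch with $\{F=0\}$. By Bézout's theorem, it is at most $\Delta\deg F$. □

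**Lemma 3.3** *Let $M(\theta)$ be a matrix of real polynomials in $r\ge0$ variables whose minors have degree at most $\mu$, where $\mu\ge1$. Let $l_1,l_2,l_3$ be column indices, not necessarily distinct, and let $I_1,I_2,I_3$ be sets of column indices. Suppose that along some sequence $(\theta^k,z^k)$,*

$$\theta\in[-1,1]^r,\quad M(\theta)z=0,\quad z\ge0,\quad z_{l_j}>0,\quad z_l/z_{l_j}\to0\quad(l\in I_j,\ j=1,2,3). \tag{10}$$

*Then (10) also holds along an arc $(\theta(\tau),z(\tau))$ with $\operatorname{ord}z_{l_j}\le\nu(r,\mu)$ for $j=1,2,3$.* ◇

**Proof.** *Reduction to three vectors.* Let $M$ have $n'$ columns. Each $z^k$ is a sum of at most $n'$ vectors on extreme rays of $\{z\ge0\mid M(\theta^k)z=0\}$. The support of such a vector is a minimal dependent set of columns. By Cramer's rule, the ray is spanned by $c(\theta^k)$, where the entries of $c(\theta)$ are zeros or signed minors of $M(\theta)$, the empty minor being $1$. There are finitely many such polynomial vectors $c$. By Laplace expansion, the entries of $M(\theta)c(\theta)$ are again zeros or signed minors.

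For $j=1,2,3$, select the summand of $z^k$ with the largest $l_j$-th component. Along a subsequence, it has the form $\lambda_j^kc^j(\theta^k)$ with fixed $c^j$ and $\lambda_j^k>0$. Thus

$$0\le\lambda_j^kc^j(\theta^k)\le z^k,\qquad \lambda_j^kc^j_{l_j}(\theta^k)\ge z^k_{l_j}/n'.$$

Hence the rational functions

$$\pi_{ij}=\Big(\sum_{l\in I_j}c^i_l\Big)\Big/c^j_{l_j}$$

satisfy $(\lambda_i^k/\lambda_j^k)\,\pi_{ij}(\theta^k)\to0$.

*Elimination of the weights.* Consider the complete directed graph on $\{1,2,3\}$, loops included. Around each simple cycle the weights $\lambda_j^k$ cancel, so the product of the $\pi_{ij}(\theta^k)$ tends to zero. The sum of these products has the form $P/R$, where $R=c^1_{l_1}c^2_{l_2}c^3_{l_3}$ and $\deg P,\deg R\le3\mu$. On

$$S=\{\theta\in[-1,1]^r\mid c^j(\theta)\ge0,\ M(\theta)c^j(\theta)=0,\ j=1,2,3\}$$

we have $P\ge0$. Apply Lemma 3.2 with $e=3\mu$, writing equations as pairs of inequalities. We obtain an arc in $S$ along which all cycle products tend to zero and

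$$c^j_{l_j}>0,\qquad\operatorname{ord}c^j_{l_j}\le\Lambda:=\mu(3r\mu)^{r-1}.$$

For $r=0$ everything is constant, and the same holds with $\Lambda=0$.

*Choice of new weights.* Replace $\tau$ by $\tau^3$. Then every cycle product has order at least $3$. Give the edge $(i,j)$ the length $\omega_{ij}=\operatorname{ord}\pi_{ij}-1\ge-3\Lambda-1$. No cycle has negative length. Let $\phi_j$ be the least length of a path, possibly empty, which ends in $j$. Since a simple path has at most two edges,

$$-6\Lambda-2\le\phi_j\le0,\qquad\phi_j\le\phi_i+\omega_{ij}.$$

Put

$$z(\tau)=\sum_{i=1}^3\tau^{\phi_i+6\Lambda+2}c^i(\theta(\tau)).$$

Then $z\ge0$, $M(\theta)z=0$, $z_{l_j}>0$, and

$$\sum_{l\in I_j}z_l/z_{l_j}\le\sum_{i=1}^3\tau^{\phi_i-\phi_j}\pi_{ij}=O(\tau).$$

Finally, $\operatorname{ord}z_{l_j}\le(6\Lambda+2)+3\Lambda=\nu(r,\mu)$. □

### Proof of Theorem 3.1

A chain provides sequences as in (3) with $t=\tau^N$. So the first assertion follows from Lemma 2.2.

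For the converse statements, fix a pair compatible with $\beta$ and put $\delta=y^1-y^0$. Let $v\in L(\beta,\delta)$ be given by sequences (3). By the remark after (5), we may start from $y^0=y^1$ if $b\in\operatorname{Im}A$. Note that $v=A^{\mathsf T}\alpha$ with $\alpha\in K_\beta$ is always produced by the chain $x(\tau)=0$, $\gamma(\tau)=\delta+\tau\alpha$.

**(i)** We have to show $v\in A^{\mathsf T}K_\beta$. Write $G_I$ for the columns of $G$, and $A_I$ for the rows of $A$, with indices in $I$.

Let $y\in Y^0$ and $I\supset\operatorname{supp}y$. We claim that $G_I(x)$ has constant rank near $0$. Otherwise, along some sequence $x\to0$, the subspaces $\operatorname{Im}G_I(x)$ converge to a subspace $E$ with $\dim E>\operatorname{rank}A_I$. The subspace $\{u'\mid Q(y)u'\in E\}$ has dimension at least $\dim E$. So it contains some $u'\ne0$ with $A_Iu'=0$. For $\beta'=Au'$, the pair $(y,y)$ is compatible, and $K_{\beta'}$ contains all vectors supported in $I$. By (5), $-Q(y)u'\in E\subset L(\beta',0)$. Hence $u'\in TX(0)$, contrary to non-singularity.

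The rest is the usual constant rank argument, cf. [9]. Let $I=\operatorname{supp}y^0\cup\operatorname{supp}y^1$. For $i\in I$, either $\beta_i=0$ or $\delta_i\beta_i>0$. Thus

$$K':=K_\beta+\mathbb R\delta=\{\alpha\mid\alpha_i\beta_i\ge0\ \ \forall i\notin I\}.$$

Choose $I'\subset I$ indexing a basis of $\operatorname{Im}G_I(0)$. It also indexes a basis of $\operatorname{Im}G_I(x^k)$ for large $k$. So we can write $t_k^{-1}G(x^k)\gamma^k=G(x^k)\alpha^k$, where $\alpha^k\in K'$ vanishes on $I\setminus I'$ and has minimal support $J$ outside $I$. We may assume that $J$ is fixed.

The columns of $G_{I'\cup J}(x^k)$ are independent, since a dependence could be used to remove an index from $J$ without violating the signs. As $G_{I\cup J}$ has constant rank, they are independent at $0$ too. Hence $\alpha^k$ is bounded, and $v\in A^{\mathsf T}K'=A^{\mathsf T}K_\beta$.

**(ii)** Write $H(\gamma)=\sum_{j=1}^q\ell_j(\gamma)C_j$ with fixed matrices $C_j$ and linear forms $\ell_j$. We have $G(x)\gamma=A^{\mathsf T}\gamma+H(\gamma)x$. If $H(\gamma^k)=0$ infinitely often, then $v$ lies in the closed cone $A^{\mathsf T}K_\beta$, and length one suffices.

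Otherwise, after renumbering and passing to a subsequence, $s_k=\ell_q(\gamma^k)\neq0$ has the largest modulus among the $\ell_j(\gamma^k)$. Put $\theta_j^k=\ell_j(\gamma^k)/s_k$ for $j<q$. Consider the following homogeneous linear system in $z=(\rho,s,t,\gamma,\eta,w,v')$:

$$\begin{gathered}\gamma=\rho\delta+\eta,\qquad \ell_q(\gamma)=s,\qquad\ell_j(\gamma)=\theta_js\quad(j<q),\\ A^{\mathsf T}\gamma+\Big(C_q+\sum_{j<q}\theta_jC_j\Big)w=tv+v'.\end{gathered} \tag{11}$$

The parameter $\theta\in[-1,1]^{q-1}$ enters affinely, and only in the $n+1$ columns of $s$ and $w$. So all minors have degree at most $n+1$. The given sequences yield solutions with $\rho=1$ and $w=s_kx^k$. They satisfy

$$(\eta,t)=o(\rho),\qquad w=o(s),\qquad v'=o(t). \tag{12}$$

Pass to a subsequence on which all components have constant signs. Change the signs of columns so that the solutions become nonnegative. For $\beta_i\ne0$, use the sign of $\beta_i$ for the column of $\gamma_i$.

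Lemma 3.3 now gives an arc of solutions to (11) with (12), $\gamma\in K_\beta$, $\rho,t>0$, $s\neq0$ and $\operatorname{ord}t\le\nu(q-1,n+1)$. The quotients

$$x=w/s,\qquad\hat\gamma=\gamma/\rho,\qquad\hat t=t/\rho$$

tend to $0$, $\delta$ and $0$, so they are analytic at $\tau=0$. By (11) and (12), $G(x)\hat\gamma=\hat t\,(v+o(1))$. Let $N=\operatorname{ord}\hat t$, so that $1\le N\le\nu(q-1,n+1)$. An analytic change of parameter gives $\hat t=\tau^N$, and truncation gives the chain.

**(iii)** For polynomial $g$, take $\theta=x$ and replace (11) by

$$\gamma=\rho\delta+\eta,\qquad w=\rho\theta,\qquad G(\theta)\gamma=tv+v'.$$

The minors have degree at most $n(d-1)+1\le nd$. The preceding argument applies with $s=\rho$ and $r=n$.

For analytic $g$, apply (A) to $\{(x,\gamma,t,\hat v)\mid t>0,\ \gamma\in K_\beta,\ G(x)\gamma=t\hat v\}$ at $(0,\delta,0,v)$. Then normalize $t=\tau^N$ and truncate.

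**(iv)** Let $\hat g$ be the Taylor polynomial, and let $\hat G,\hat\sigma,\hat L$ be the corresponding objects. The data $A,Y^0,Q$ are unchanged, and

$$G(x)-\hat G(x)=O(\|x\|^{2\kappa+2}),\qquad D^2g(x)-D^2\hat g(x)=O(\|x\|^{2\kappa+1}).$$

So $\hat g$ is of type $\kappa$ as well. We show $v\in\hat L(\beta,\delta)$. The reverse inclusion follows by exchanging $g$ and $\hat g$.

Suppose that $\|G(x^k)\gamma^k\|\ge\|x^k\|^{2\kappa+1}\|\gamma^k\|$ infinitely often. Then $(G-\hat G)(x^k)\gamma^k=o(t_k)$ along these indices, and the same sequences serve for $\hat g$.

Otherwise, for large $k$, put $x=x^k\neq0$ and $\gamma=\gamma^k/\|\gamma^k\|$. By (8) for $\hat g$, we have $\hat\sigma(x,\gamma)\ge c_1\|x\|^\kappa$. The number $\hat\sigma(x,\gamma)$ is the smallest singular value of the derivative, at $(x,0)$, of the map

$$(x',\eta)\mapsto\hat G(x')\big(\gamma+(\operatorname{diag}\gamma)\eta\big).$$

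The second derivatives of this map are bounded uniformly in $k$. So its derivative varies by at most $\hat\sigma(x,\gamma)/2$ on the ball of radius $c_2\|x\|^\kappa$ around $(x,0)$. By Graves' theorem [5, Ch. 5], the image of this ball contains the ball of radius $c_3\|x\|^{2\kappa}$ around $\hat G(x)\gamma$. Here $c_1,c_2,c_3>0$ do not depend on $k$.

For large $k$, the latter ball contains $G(x)\gamma$. Hence there are $\hat x^k\to0$ and $\eta^k\to0$ such that $\hat\gamma_i^k=(1+\eta_i^k)\gamma_i^k$ satisfies

$$\hat G(\hat x^k)\hat\gamma^k=G(x^k)\gamma^k.$$

Since $K_\beta\ni\hat\gamma^k\to\delta$, we get $v\in\hat L(\beta,\delta)$. Lemma 2.2 completes the proof. □

### 3.3 Discussion of the hypotheses

The examples in [10, §3.2] show that $TX$ may depend on derivatives of arbitrarily high order. By (9), two non-singular problems with the same $h(0)$, $Dh(0)$, $Dg(0)$ and $D^2g(0)$ have the same $TX$. Moreover, by (iv) and the next proposition, every finite Taylor expansion of $g$ can be continued to one which determines $TX$.

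**Proposition 3.4** *Let $g$ be polynomial and $j\ge1$. For almost all $(c^1,\dots,c^m)\in\mathbb R^{nm}$, the constraints $g_i(x)+\|x\|^{2j}\langle c^i,x\rangle$ are of finite type.* ◇

**Proof.** Let $G$ and $\sigma$ belong to the perturbed constraints. The derivative of $G(x)\gamma$ with respect to $c^i$ is

$$\gamma_i\big(\|x\|^{2j}\,\mathrm{Id}+2j\|x\|^{2j-2}xx^{\mathsf T}\big).$$

It is invertible if $x\ne0$ and $\gamma_i\ne0$. By the parametric Sard theorem, for almost all $c$, zero is a regular value of $(x,\gamma)\mapsto G(x)\gamma$ on each manifold $\{x\neq0,\ \operatorname{supp}\gamma=I\}$, $I\ne\emptyset$. This says that the left-hand side of (8) is positive for $x\neq0$. It is continuous and semialgebraic on the compact set $\{\|x\|\le1,\ \|\gamma\|=1\}$. So (8) follows from the Łojasiewicz inequality [4, Cor. 2.6.7]. □

**Example 3.5** Two multipliers are needed in (9). Let $n=1$, $h=-1$ and $g_1(x)=g_2(x)=x$. Near the origin, $X(a,b)=\{\min\{b_1,b_2\}\}$, and $TX(a,b)$ is the interval with endpoints $b_1,b_2$. If $b_1<u<b_2$, the only compatible pair is $y^0=(0,1)$, $y^1=(1,0)$. ◇

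**Example 3.6** Chains do not describe $TX$ for all $C^\infty$ data. Let $h(x)=x$, $g_1(x)=-x_2$ and $g_2(x)=\varphi(x_1)-x_2$, where $\varphi(s)=\exp(-1/s^2)$ and $\varphi(0)=0$. Since $G(x)$ is invertible for $x_1\neq0$, (2) gives $(1,0)\in TX(0)$. A chain for this direction would require $\gamma_2(\tau)\varphi'(x_1(\tau))=-\tau^N+o(\tau^N)$, which is impossible. ◇

## 4 Quadratic Constraints: Consequences and Sharpness

### 4.1 The singularity condition

Taking $(a,b)=0$ in Theorem 3.1 (ii) answers the question raised after [10, Thm. 5.1].

**Corollary 4.1** *Under the assumptions of Theorem 3.1 (ii), $u\in TX(0)$ if and only if there are $y\in Y^0$ with $y_i(Au)_i=0$ for all $i$, and $N\le\nu(q-1,n+1)$, such that (7) has a solution with $a=0$, $y^1=y$ and $\gamma^{(0)}=0$ which satisfies the sign condition for $\beta=Au$. Singularity means that this holds for some $u\neq0$.* ◇

For $q=1$ the length is at most two. The equations of length two are

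$$A^{\mathsf T}\gamma^{(1)}=0,\qquad Q(y)u+A^{\mathsf T}\gamma^{(2)}+H(\gamma^{(1)})x^{(1)}=0.$$

They are those of [10, Thm. 5.1]. They now apply to any number of constraints with proportional Hessians, for instance to intersections of balls and half-spaces.

### 4.2 The length of chains

Let $B:\mathbb R^q\times\mathbb R^{n_2}\to\mathbb R^{n_1}$ be bilinear and $\lambda\ge0$. For $x=(x_0,\eta,\zeta)\in\mathbb R\times\mathbb R^{n_1}\times\mathbb R^{n_2}$, consider

$$h(x)=x,\qquad g_0(x)=-x_0+\lambda\|x\|^2,\qquad g_j(x)=g_0(x)+\langle\eta,B(e_j,\zeta)\rangle\quad(1\le j\le q), \tag{13}$$

where $e_j$ are the unit vectors. MFCQ holds at $0$, $Y^0=\{0\}$ and $Q(0)=\mathrm{Id}$. For large $\lambda$ all constraints are strongly convex, and $X(a,b)$ is the projection of $a$ onto an intersection of ellipsoids. With $\gamma'=(\gamma_1,\dots,\gamma_q)$,

$$G(x)\gamma=\Big(\sum_{j=0}^q\gamma_j\Big)\nabla g_0(x)+\big(0,\ B(\gamma',\zeta),\ B(\gamma',\cdot)^{\mathsf T}\eta\big). \tag{14}$$

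**Lemma 4.2** *For (13), let $u=(0,-v,0)$. Then $u\in TX(0)$ if and only if $v$ lies in the closure of the image of $B$. Every chain of length $N$ for $(0,0,u)$ satisfies*

$$B(\gamma'(\tau),\zeta(\tau))=\tau^Nv+o(\tau^N). \tag{15}$$

◇

**Proof.** Here $\beta=0$. By (2), $u\in TX(0)$ means that $G(x^k)\alpha^k\to(0,v,0)$ for some $x^k\to0$ and some $\alpha^k$. The first component of (14) then forces $\sum_j\alpha_j^k\to0$. The second component shows that $v$ is a limit of values of $B$. The same argument, applied to $\tau^{-N}\gamma(\tau)$, gives (15).

Conversely, let $v=B(\alpha',\zeta)$. Take $x=(0,0,\tau\zeta)$ and $\alpha=\tau^{-1}(-\sum_j\alpha'_j,\alpha')$ with $\tau\downarrow0$. This shows $u\in TX(0)$, and $TX(0)$ is closed. □

**Theorem 4.3** *Let $q\ge2$ and $n\ge4q$. There are a bilinear map $B$ with $1+n_1+n_2=n$ and a vector $u$ such that, for problem (13) with any $\lambda\ge0$, we have $u\in TX(0)$, and every chain for $(0,0,u)$ has length*

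$$N\ \ge\ 2+\Big\lfloor\frac{n-4}{2q-2}\Big\rfloor^{q-1}.$$

◇

For $\lambda=0$, there are $q$ quadratic constraints and one linear constraint. So, for each fixed $q$, the order $n^{q-1}$ in Theorem 3.1 (ii) is exact. For $n=4q$ and large $\lambda$, exponential length is needed for a strongly convex problem.

**Proof.** We adapt the familiar device of iterated powers. Let $r=q-1$ and $d=\lfloor(n-4)/(2r)\rfloor\ge2$. The vector $\zeta$ has components $\zeta_*$ and $\zeta_{j,i}$ for $1\le j\le r$, $1\le i\le d$, where $\zeta_{j+1,1}$ and $\zeta_{j,d}$ denote the same variable. Define $B$ and $v$ as follows.

| Component of $B(\gamma',\zeta)$ | Component of $v$ |
|---|---|
| $\gamma_q\zeta_*$ | $1$ |
| $\gamma_1\zeta_*$ | $0$ |
| $\gamma_j\zeta_{j,1}$ for $j\le r$ | $1$ |
| $\gamma_j\zeta_{j,i+1}-\gamma_q\zeta_{j,i}$ for $j\le r$, $i<d$ | $0$ |

Problem (13) then has $2rd-r+5\le n$ variables. We add unused components to $\zeta$ to reach $n$.

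With $N=d^r+2$, relation (15) is satisfied by

$$\gamma_q=\tau,\quad\gamma_j=\tau^{1+d^{j-1}},\quad\zeta_*=\tau^{N-1},\quad\zeta_{j,i}=\tau^{N-1-id^{j-1}}.$$

So $u=(0,-v,0)\in TX(0)$ by Lemma 4.2.

Now take any chain, of length $N$. By (15) and rows one and three, $\gamma_1,\dots,\gamma_q$ have finite order. Put $\omega_j=\operatorname{ord}\gamma_j-\operatorname{ord}\gamma_q$. The first two rows give $\omega_1\ge1$, and the third gives $\operatorname{ord}(\gamma_q\zeta_{j,1})=N-\omega_j$.

Let $\omega_j\ge1$. In the fourth row, a term of order less than $N$ must be cancelled by a term of the same order. Induction on $i$ therefore yields

$$\operatorname{ord}(\gamma_q\zeta_{j,i})=N-i\omega_j.$$

Since $\zeta_{j+1,1}=\zeta_{j,d}$, it follows that $\omega_{j+1}=d\omega_j$ for $j<r$. Finally, both $\gamma$ and $\zeta$ vanish at $\tau=0$. So

$$N-d^r\omega_1=\operatorname{ord}(\gamma_q\zeta_{r,d})\ge2.\qquad\square$$

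### 4.3 The cone of singular directions

If $q=1$ and $Y^0=\{0\}$, Corollary 4.1 shows that $TX(0)$ is a finite union of polyhedral cones. No such structure remains for general convex quadratic constraints. The next result is a universality statement in the spirit of Mnëv [17]. Günzel [8] proved one of a different kind, for the topology of stationary point sets.

**Theorem 4.4** *(i) Let $C\subset\mathbb R^k$ be a closed semialgebraic cone with $C=-C$. There are a problem (13) with strongly convex constraints and a coordinate subspace $E\cong\mathbb R^k$ such that $TX(0)\cap E=C$.*

*(ii) For problems (13) with rational data and strongly convex constraints, deciding whether a given rational vector belongs to $TX(0)$ is hard for the existential theory of the reals. In particular, it is NP-hard.* ◇

**Proof.** (i) The intersection of $C$ with the unit sphere is a finite union of compact sets defined by weak polynomial inequalities [4, Thm. 2.7.2]. Introduce squared slack variables, setting those unused in a piece equal to zero. The union of the resulting compact algebraic sets is algebraic. Introducing monomials as new variables reduces its equations to degree at most two.

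So the intersection is the projection, onto the first $k$ coordinates, of a compact set $Z\subset\mathbb R^l$ defined by such equations. With one more variable, we may assume that $\|z\|^2=\rho^2$ is among them. Homogenization gives symmetric bilinear forms $F_s$ on $\mathbb R^{1+l}$. Because of the sphere equation, the nonzero solutions of $F_s(\xi,\xi)=0$ $(\forall s)$ are exactly the nonzero multiples of $(1,z)$, $z\in Z$. For $\alpha,\zeta\in\mathbb R^{1+l}$, put

$$B(\alpha,\zeta)=\big((\alpha_0\zeta_i)_{1\le i\le k};\ (F_s(\alpha,\zeta))_s;\ (\alpha_i\zeta_j-\alpha_j\zeta_i)_{0\le i<j\le l}\big).$$

Let $\alpha,\zeta\neq0$. The last two groups vanish if and only if $\alpha$ and $\zeta$ are multiples of the same vector $(1,z)$ with $z\in Z$. In that case the first group is a nonzero multiple of a unit vector of $C$, and all such multiples occur. Hence

$$\operatorname{Im}B\cap(\mathbb R^k\times\{0\})=C\times\{0\}.$$

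Moreover, $B(\alpha,\zeta)\ne0$ whenever $\alpha,\zeta\ne0$. By compactness, $\|B(\alpha,\zeta)\|\ge c\|\alpha\|\|\zeta\|$ for some $c>0$, so $\operatorname{Im}B$ is closed. Now apply Lemma 4.2 with large $\lambda$.

(ii) Deciding whether rational quadratic equations have a common solution in the unit ball is complete for the existential theory of the reals [19]. Add a slack variable to pass to the unit sphere, and let $Z$ be the solution set. Define $B$ as above, with the single component $\alpha_0\zeta_0$ as its first group. Its image is again closed, and it contains $(1;0;0)$ if and only if $Z\ne\emptyset$. Both $B$ and a sufficiently large $\lambda$ can be written down in polynomial time. □

**Resume.** For non-singular problems, polynomial constraints and constraints of finite type, the sequences in (2) can be replaced by finite systems, and the range condition on $b$ can be dropped. For quadratic constraints, the worst-case length is governed by the number of independent Hessians. The lower bounds of this section concern a prescribed direction $u$. They make no assertion about the cost of deciding whether some singular direction exists.
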